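# The long-run price of anarchy in competitive search for a moving target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two or more players race to find an object whose motion over finitely many states is not affected by the search. In each period one player, drawn from a fixed distribution, searches one state in public. We compare the expected duration of equilibrium search with that of optimal search. If the motion is stationary, or if both durations are averaged over the starting date, their ratio is at most $3+2\sqrt2$. This constant is best possible for stationary motions and, in the averaged sense, for Markov chains. We also find the exact constant for every moment of the duration. When the probabilities of being active vary over time but stay away from 1, the averaged ratio remains bounded if there are two players or if searches are secret. With three players and public searches, an arbitrarily small variation can make it infinite.

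**Keywords:** Search game; Moving target; Price of anarchy; Greedy strategy; Optimal search.

## 1 Introduction

Duvocelle, Flesch, Shi and Vermeulen [3] study a race for a moving object in which the right to search is assigned by a fixed lottery in every period. They prove that the subgame perfect equilibria are exactly the greedy strategy profiles. Competing searchers therefore never plan ahead, although planning ahead is what optimal search for a moving target is about. We ask how much time is lost in this way.

For a single starting date, the loss can be a factor of the order of the number of states. Our main result is that such losses cannot persist. **Averaged over the starting date, equilibrium search takes at most $3+2\sqrt2\approx5.83$ times as long as optimal search, and no smaller constant is valid.** The bound holds for any number of states, any set of at least two players, and any law of motion that does not react to the search. For stationary motions no averaging is needed. For the $p$-th moment of the search time, the exact constant is
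$$C_p=\big(2^{1/(p+1)}-1\big)^{-(p+1)}.$$

The authors of [3] point out that their arguments need constant probabilities of being active, and they propose history-dependent probabilities for further study. We give three results in this direction. In the first two, no player is ever active with probability above $1-a$.

- With two players and period-dependent probabilities, the averaged ratio is at most $5/a$.
- With secret searches it is at most $40/a$, for any number of players. Here the probabilities may also depend on who was active earlier.
- With three players and public searches it can be infinite, even if all probabilities are arbitrarily close to $1/3$.

Sections 1.1 to 1.3 contain the literature, the model and an example. The main theorem is proved in Section 2. Section 3 treats varying probabilities. It also shows that for Markov chains started in a stationary distribution, the worst ratio lies between $4$ and $3+2\sqrt2$. We do not determine the exact value for that subclass. Section 4 concludes.

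### 1.1 Related literature

Minimizing the expected time to find a Markovian target goes back to Pollock [13]. Brown [2] studies the probability of detection within a fixed horizon and compares optimal plans with greedy ones. Nakai [12] studies two competing searchers. Our game comes from [3], and a version with alternating turns is analysed in [4]. The price of anarchy is due to Koutsoupias and Papadimitriou [11]. Korman and Rodeh [10] determine it for a static object, with the probability of success as the objective.

The closest results concern greedy algorithms. The argument of Fisher, Nemhauser and Wolsey [6] shows that greedy search obtains half of the best detection probability within a fixed horizon. Inequality (4) below is that argument, applied to a plan that starts later. For min-sum set cover, greedy has approximation ratio 4 (Feige, Lovász and Tetali [5]). See [8, 14] for generalizations and [1] for higher moments. Proposition 2 borrows from this work the idea of comparing rescaled tail distributions.

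Those min-sum results assume that an action has the same effect whenever it is taken. This fails for a moving target, and Theorem 4 shows that the constant 4 fails with it. We know of no earlier constant bound on the expected duration of greedy search for a general stationary target.

Three further ideas are borrowed. One of our examples uses the triangular pattern from online matching [9]. The deviation in Theorem 6 is in the spirit of Vetta [15]. Theorem 8 imitates the factor 4 between uncoordinated and coordinated search for a static object [7].

### 1.2 The Model

**The Game.** The position of the object is a process $X=(X_t)_{t\ge1}$ with values in $S=\{1,\dots,n\}$. Its law, called the *motion*, is known and is not affected by the search. The basic model of [3] is the case of a time-varying Markov chain. The motion is *stationary* if $(X_{t+1})_{t\ge 1}$ has the same law as $X$.

The player set $I$ is finite or countable, with $|I|\ge2$. For $d\ge0$, the game $\Gamma_d$ is played in periods $d+1,d+2,\dots$, and $d$ is known to all. In each period, independently of everything else, player $i$ is active with probability $q_i>0$, where $\sum_iq_i=1$. The active player searches one state. If the object is there, he wins and the game ends. Player $i$ maximizes his probability $u_i$ of winning.

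**Histories & Strategies.** A history lists the past active players and their searches. A strategy assigns to each history a distribution over $S$. It is *greedy* at a history if it uses only states of maximal conditional probability. A history is *reached* if it occurs with positive probability while the object is still unfound. *Equilibrium* means Nash equilibrium.

All that the players learn about the object is that their searches have failed. We may therefore draw the whole sequence of active players and searches in advance, independently of $X$.

In examples we use *weights*, which are probabilities up to a common factor. The *remaining weight* of a state is the weight of the event that the object is there and has escaped all searches so far.

**Search times.** Let $T$ be the number of searches made in $\Gamma_d$, including the successful one. A *plan* is a sequence $(s_1,s_2,\dots)$ of states. Used after date $d$, it takes time $\tau=\min\{k:X_{d+k}=s_k\}$. Any cooperative search procedure is a mixture of plans. For $p>0$, put
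$$\mathrm{EQ}_p(d)=\sup_{\text{equilibria of }\Gamma_d}\mathbb E[T^p],\qquad \mathrm{OPT}_p(d)=\inf_{\text{plans}}\mathbb E[\tau^p].$$

**Price of anarchy.** The *long-run price of anarchy* is
$$\mathrm{PoA}_p=\limsup_{N\to\infty}\frac{\sum_{d=0}^{N-1}\mathrm{EQ}_p(d)}{\sum_{d=0}^{N-1}\mathrm{OPT}_p(d)}.$$
The planner may thus use a different plan for every starting date. For a stationary motion the terms do not depend on $d$, so $\mathrm{PoA}_p$ is the ordinary price of anarchy $\mathrm{EQ}_p(0)/\mathrm{OPT}_p(0)$. We omit the index when $p=1$.

### 1.3 An illustrative example

Let $n\ge 3$. The object starts in state 1 with probability $2/3$ and in state 2 with probability $1/3$. It never leaves state 1. From any other state it moves to a uniformly chosen state of $\{3,\dots,n\}$.

**Case 1.** The search starts at once. Greedy players look in state 1. If they fail, the object has already dispersed, so $\mathbb E[T]=1+(n-2)/3$. A planner can search state 2 and then state 1, which takes $5/3$ periods on average. The ratio is at least $(n+1)/5$. No example has a ratio above $n$, because each greedy search succeeds with probability at least $1/n$.

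**Case 2.** The search starts later. Nobody can now prevent the dispersal. It is optimal to search state 1 and then the states $3,\dots,n$, and greedy players do exactly this.

Greedy search is thus very slow at one date and optimal at all others. One could try to make the bad dates recur by letting the object concentrate again and again. But then the greedy players also get new chances. The next section measures this trade-off exactly.

## 2 Equilibrium search and optimal search

We need three preliminary results. The first is essentially Proposition 1 and Theorem 2 of [3]. We include a proof because we also use it for equilibria that are not subgame perfect.

**Proposition 1.** *Every greedy strategy profile is a subgame perfect equilibrium. In every equilibrium, all players are greedy at all reached histories.*

**Proof.** Let $\lambda(h)$ be the probability of reaching $h$. Let $z_i(h)$ be the probability that player $i$, if active at $h$, wins immediately. Then
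$$u_j-q_j\mathbb P(T<\infty)=q_j\sum_h\lambda(h)\sum_iq_i\big(z_j(h)-z_i(h)\big).$$
Suppose that $j$ is greedy at all reached histories. Then $T<\infty$ almost surely, so $u_j\ge q_j$. The inequality is strict if another player fails to be greedy at a reached history.

Consequently a player $i$ gets $q_i$ in a greedy profile, and at most $q_i$ against greedy opponents. This holds in every subgame, which proves the first claim.

In any equilibrium $u_j\ge q_j$ for all $j$, and hence $u_j=q_j$. Suppose that $h$ is a shortest reached history at which some player $i$ is not greedy. A player $j\ne i$ can keep his strategy at shorter histories and be greedy from then on. Then $h$ is still reached and $j$ gets more than $q_j$, a contradiction. ∎

For a nonincreasing function $g\ge0$ on $[0,\infty)$, write $\|g\|=\int_0^\infty px^{p-1}g(x)\,dx$. If $g(x)=\mathbb P(T>x)$, then $\|g\|=\mathbb E[T^p]$. For $0<\alpha\le1$, let
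$$C_p(\alpha)=\frac{\alpha}{\big((1+\alpha)^{1/(p+1)}-1\big)^{p+1}}.$$
Then $C_p(1)=C_p$ and $C_1(\alpha)=(1+\sqrt{1+\alpha})^2/\alpha$. In particular, $C_1=3+2\sqrt2$.

**Proposition 2.** *Let $f,g,\gamma\ge0$ be nonincreasing, with $g\le\gamma$ and $\|\gamma\|<\infty$. Suppose that*
$$(1+\alpha)\,g(x+y)\le g(x)+\alpha f(y)+\frac{x+y}N\qquad\text{for all }x,y\ge0.\tag{1}$$
*Then $\|g\|\le C_p(\alpha)\|f\|+\delta_N$, where $\delta_N$ depends only on $N,p,\alpha,\gamma$ and tends to $0$ as $N\to\infty$.*

**Proof.** Define $b\in(0,1]$ by $(1+b)^{p+1}=1+\alpha$. Put $y=bx$ in (1), multiply by $px^{p-1}$, and integrate over $[0,M]$. The left side becomes
$$(1+b)\int_0^{(1+b)M}px^{p-1}g(x)\,dx\ \ge\ (1+b)\|g\|-2\int_M^\infty px^{p-1}\gamma(x)\,dx.$$
The right side is at most $\|g\|+\alpha b^{-p}\|f\|+2M^{p+1}/N$. Subtract $\|g\|$, divide by $b$, and take $M=N^{1/(2p+2)}$. ∎

**Proposition 3.** *Let $0<\alpha\le1$. Suppose that for every $d$, every equilibrium of $\Gamma_d$ satisfies*
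$$\mathbb P(T=t)\ge\alpha\,\mathbb P(T\ge t,\ X_{d+t}=s)\qquad\text{for all }t\ge1,\ s\in S.\tag{2}$$
*Then $\mathrm{PoA}_p\le C_p(\alpha)$. This does not depend on how the active players are drawn.*

**Proof.** For each $d$ choose an equilibrium and a plan, and let
$$g_d(x)=\mathbb P(T>x),\qquad f_d(x)=\mathbb P(\tau>x).\tag{3}$$
Averaging (2) over $s$ gives $\mathbb P(T=t)\ge(\alpha/n)\mathbb P(T\ge t)$. Hence $g_d(x)\le\gamma(x):=(1-\alpha/n)^{\lfloor x\rfloor}$.

Fix integers $m,k\ge0$. We compare the equilibrium of $\Gamma_d$ with the plan $(s_1,s_2,\dots)$ chosen for the later date $d+m$. Let $\tau$ be the time taken by that plan. By (2),
$$\begin{aligned}
g_d(m)-g_d(m+k)&=\sum_{j=1}^k\mathbb P(T=m+j)\ \ge\ \alpha\sum_{j=1}^k\mathbb P(T>m+k,\ X_{d+m+j}=s_j)\\
&\ge\alpha\,\mathbb P(T>m+k,\ \tau\le k)\ \ge\ \alpha\big(g_d(m+k)-f_{d+m}(k)\big).
\end{aligned}\tag{4}$$
Taking $m=\lfloor x\rfloor$ and $k=\lfloor y\rfloor$ gives
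$$(1+\alpha)g_d(x+y)\le g_d(x)+\alpha f_{d+\lfloor x\rfloor}(y).$$

Let $\bar g$ and $\bar f$ be the averages of $g_d$ and $f_d$ over $0\le d<N$. Shifting the index $d$ by $\lfloor x\rfloor$ changes the second average by at most $x/N$. So $\bar g$ and $\bar f$ satisfy (1), and $\|\bar g\|\le C_p(\alpha)\|\bar f\|+\delta_N$.

The error $\delta_N$ does not depend on our choices. Take the supremum over equilibria and the infimum over plans. Since $\mathrm{OPT}_p(d)\ge1$, the claim follows as $N\to\infty$. ∎

**Theorem 4.** *Let $p>0$, and let the probabilities $q_i$ be constant, as in Section 1.2.*

1. *For every motion, $\mathrm{PoA}_p\le C_p$. In particular, $\mathrm{PoA}\le3+2\sqrt2$.*
2. *For every $\varepsilon>0$ there is a stationary motion with $\mathrm{PoA}_p\ge C_p-\varepsilon$.*
3. *For every $\varepsilon>0$ there is a time-homogeneous Markov chain, with a non-stationary initial distribution, for which $\mathrm{PoA}_p\ge C_p-\varepsilon$.*

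*Parts 2 and 3 hold for every player set, and even if the worst equilibrium is replaced by the best one.*

**Proof.** By Proposition 1, every equilibrium satisfies (2) with $\alpha=1$. Part 1 therefore follows from Proposition 3.

In both lower bounds the object has one of $R$ types, and an object of type $r$ can be intercepted once in every $\ell_r$ units of time. The planner deals with all types simultaneously. The greedy players deal with them one after another. There are three steps.

**Step 1.** Let $\rho=2^{1/(p+1)}$, $\ell_r=\lceil\rho^r\rceil+2$ and $x_r=\ell_1+\dots+\ell_{r-1}$. Define
$$A_R=\sum_{r=1}^R2^{-r}\sum_{j=1}^{\ell_r}(j+1)^p,\qquad B_R=\sum_{r=1}^R2^{-r}\sum_{j=1}^{\ell_r}(x_r+j-r)^p.$$
Then $B_R/A_R\to C_p$ as $R\to\infty$.

**Proof of Step 1.** As $r\to\infty$ we have $\ell_r^{p+1}\sim2^r$ and $x_r^{p+1}\sim2^r(\rho-1)^{-(p+1)}=C_p2^r$. The $r$-th term of $A_R$ therefore tends to $1/(p+1)$. The $r$-th term of $B_R$ is asymptotic to $2^{-r}(x_{r+1}^{p+1}-x_r^{p+1})/(p+1)$, which tends to $C_p/(p+1)$.

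**Step 2.** For each $R$, there are stationary motions for which the ratio $\mathbb E[T^p]/\mathrm{OPT}_p(0)$, in every equilibrium, is at least a number arbitrarily close to $B_R/A_R$.

**Proof of Step 2.** The states are a *hub*, *gates* $1,\dots,R$, and $D$ *hiding states*. An object of type $r$ repeats a cycle of length $\ell_r$. It spends two periods at gate $r$, then one period at the hub, and then $\ell_r-3$ periods in hiding. In each period of hiding it occupies a uniformly and independently chosen hiding state.

Fix $\theta>2$. Each pair consisting of a type $r$ and an initial phase in its cycle has weight $w_r=\theta^{-r}$. This motion is stationary. Take $D$ so large that each hiding state has weight below $w_R$. Note that
$$2w_{r+1}<w_r\qquad\text{and}\qquad\sum_{r'>r}w_{r'}<w_r.$$

The plan that always searches the hub finds the $\ell_r$ phases of type $r$ at times $1,\dots,\ell_r$.

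Now consider greedy search. Suppose that all types below $r$ have been ruled out and that the other types are untouched. Gate $r$ has remaining weight $2w_r$. The hub has $\sum_{r'\ge r}w_{r'}<2w_r$, and every other state has less than $w_r$. So gate $r$ is searched, and two phases of type $r$ are ruled out.

In each of the next $\ell_r-2$ periods, one new phase of type $r$ enters the gate and gives it remaining weight $w_r$. The phase of type $r$ that reaches the hub was ruled out earlier. The hub thus has remaining weight $\sum_{r'>r}w_{r'}<w_r$, and gate $r$ is again the unique greedy choice. After $\ell_r-1$ searches, type $r$ is ruled out and the higher types are still untouched.

By induction, the searches for type $r$ begin after $x_r-(r-1)$ periods. Its $j$-th phase, in order of detection, is found no earlier than time $x_r+j-r$. By Proposition 1 this holds in every equilibrium. The ratio is therefore at least the quotient $B_R/A_R$ with $2^{-r}$ replaced by $\theta^{-r}$. Let $\theta\downarrow2$.

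**Step 3.** For each $R$, there are Markov chains for which $\mathrm{PoA}_p$ is at least a number arbitrarily close to $B_R/A_R$.

**Proof of Step 3.** Divide time into rounds of $L>2^R$ periods. The last $2^R-1$ periods of a round form its *window*.

A *route* consists of a *rank* $l\in\{1,\dots,2^R-1\}$ and a *phase* modulo $\ell_r$, where the *type* $r$ is defined by $2^{R-r}\le l<2^{R-r+1}$. There are thus $2^{R-r}$ ranks of type $r$. A route of rank $l$ has weight $\theta^l$, where now $\theta>1$. A route of type $r$ is *due* in the rounds whose number is congruent to its phase modulo $\ell_r$. In each round, exactly one route of each rank is due.

Each route has $D$ states of its own, and the object never changes its route. A due route of rank $l$ is *exposed* in the first $l$ periods of the window. When its route is exposed, the object is in the first state of the route. Otherwise it is in a uniformly and independently chosen state of the route.

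This is a Markov chain with periodic transition matrices. Adding the date, modulo their period, to the state makes the chain time-homogeneous. At each date this only adds states of probability zero.

*The planner.* In the $l$-th period of each window, he searches the first state of the due route of rank $l$. This finds the object whenever its route is due. For any starting date, the $j$-th complete window ends within $(j+1)L$ periods. If $Z$ is the total weight, we get
$$Z\cdot\mathrm{OPT}_p(d)\le\theta^{2^R}\,2^RL^pA_R\qquad\text{for all }d.$$

*The greedy players.* Suppose that period $d+1$ is outside the windows, and put $H=x_{R+1}L$. Searching the first state of an exposed route *eliminates* that route. Searching a state of an unexposed route multiplies the remaining weight of that route by $1-1/D$.

During the first $H$ searches, a route of rank $l$ that has not been eliminated thus has remaining weight between $(1-H/D)\theta^l$ and $\theta^l$. A state of an unexposed route has remaining weight at most $\theta^{2^R}/D$. For large $D$ we obtain the following rule: whenever some exposed route has not been eliminated, greedy search eliminates the one of highest rank.

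Consider a window at whose start all types below $r$ are eliminated, while no due route of type $r$ or higher is. The available ranks in its first period are $1,\dots,2^{R-r+1}-1$. In each period greedy search removes the highest available rank, and the lowest one ceases to be exposed. So the ranks available in period $j$ of the window are
$$j,\ j+1,\ \dots,\ 2^{R-r+1}-j.$$
This list is nonempty exactly when $j\le2^{R-r}$. Hence the routes eliminated in this window are precisely the due routes of type $r$.

By induction, type $r$ is eliminated in windows $x_r+1,\dots,x_r+\ell_r$, one phase per window. Window $x_r+j$ begins after at least $(x_r+j-1)L\ge(x_r+j-r)L$ periods. Given the route, the probability that one of the first $H$ searches finds the object while it is unexposed is at most $H/D$. Therefore every equilibrium of $\Gamma_d$ satisfies
$$Z\cdot\mathbb E[T^p]\ge(1-H/D)\,2^RL^pB_R.$$

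The dates $d$ under consideration have density at least $1-2^R/L$. Hence
$$\mathrm{PoA}_p\ge\Big(1-\frac{2^R}L\Big)\Big(1-\frac HD\Big)\theta^{-2^R}\,\frac{B_R}{A_R}.$$
Choose $L$ large and $\theta$ close to 1, and then $D$ large. Together with Step 1, Steps 2 and 3 prove parts 2 and 3. ∎

Part 1 also has a meaning for a single searcher. For every stationary motion, greedy search minimizes the expected search time up to the factor $3+2\sqrt2$.

## 3 Extensions & Variations

From now on $p=1$, and the definition of $\mathrm{PoA}$ refers to the equilibria of the modified game.

### 3.1 Extensions where the delay stays bounded

• **Overlooking.** Suppose that a search of state $s$ overlooks the object with probability $\delta_s<1$, independently of everything else. As in [3], a greedy player maximizes his immediate probability of success. In Propositions 1 and 3, replace the event $\{X_t=s\}$ by the event that a search of $s$ in period $t$ would succeed, and replace $1/n$ by $(1-\max_s\delta_s)/n$. The proofs are unchanged, so $\mathrm{PoA}\le3+2\sqrt2$.

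• **Two players with period-dependent probabilities.** Let player $i$ be active in period $t$ with probability $q_i(t)$, independently across periods. Equilibrium play need not be greedy now. However, the two players cannot both make poor searches at the same history.

**Theorem 5.** *Suppose that there are two players, that searches are public, and that $q_i(t)\ge a>0$ for all $i$ and $t$. Then $\mathrm{PoA}\le5/a$ for every motion.*

**Proof.** Let $\mu$ be a finite measure on paths of the object, with total mass $|\mu|$. Let $V_i^t(\mu)$ be the supremum of the $\mu$-weighted winning probabilities that player $i$ can guarantee from period $t$ on. This quantity is positively homogeneous and nondecreasing in $\mu$, and $V_1^t(\mu)+V_2^t(\mu)\le|\mu|$.

Given $t$ and a probability measure $\mu$, let $z_s=\mu(X_t=s)$, and let $s^*$ attain $z^*=\max_sz_s\ge1/n$. Let $v_i(s)$ be the value of $V_i^{t+1}$ at the restriction of $\mu$ to $\{X_t\ne s\}$. With $j$ denoting the opponent of $i$,
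$$V_i^t(\mu)\ge q_i(t)\max_s\big(z_s+v_i(s)\big)+q_j(t)\min_sv_i(s).\tag{5}$$

**Step 1.** We have $V_1^t(\mu)+V_2^t(\mu)=|\mu|$ for all $t$ and $\mu$.

**Proof of Step 1.** Let $\delta\in[0,1]$ be the supremum of $1-V_1^t(\mu)-V_2^t(\mu)$ over all $t$ and all probability measures $\mu$. Fix $t$ and $\mu$. Then $v_1(s)+v_2(s)\ge(1-\delta)(1-z_s)$ for every $s$. Restricting $\mu$ to $\{X_t\notin\{s_1,s_2\}\}$ and using monotonicity, we also get
$$v_2(s_1)+v_1(s_2)\ge(1-\delta)(1-z_{s_1}-z_{s_2})\qquad\text{for all }s_1,s_2.\tag{6}$$

Let $s_i$ minimize $v_j$, and put
$$\Delta_i=1-\max_s\big(z_s+v_i(s)\big)-v_j(s_i).$$
By (5), $1-V_1^t(\mu)-V_2^t(\mu)\le q_1(t)\Delta_1+q_2(t)\Delta_2$. Taking $s=s_i$ in the maximum shows that $\Delta_i\le\delta(1-z_{s_i})\le\delta$.

If $z_{s_1}+z_{s_2}\ge z^*$, it follows that $\Delta_1+\Delta_2\le2\delta-\delta z^*$. Otherwise, take $s=s^*$ in both maxima and use (6). This gives
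$$\Delta_1+\Delta_2\le2(1-z^*)-2(1-\delta)(1-z^*)\le2\delta-\delta z^*.$$
In both cases, the nonnegative numbers $\delta-\Delta_1$ and $\delta-\Delta_2$ add up to at least $\delta/n$. Hence $q_1(t)\Delta_1+q_2(t)\Delta_2\le\delta(1-a/n)$. Taking the supremum gives $\delta\le\delta(1-a/n)$, so $\delta=0$.

**Step 2.** Every equilibrium satisfies (2) with $\alpha=a$.

**Proof of Step 2.** At a reached history, each player's continuation payoff is at least his value $V_i$, since otherwise he would deviate from there on. By Step 1, it equals $V_i$.

Fix a reached history, and let $\mu$ be the conditional law of the path. Let $s_i$ be any state that player $i$ searches there with positive probability. He does not gain by searching $s^*$ instead, so $z_{s_i}+v_i(s_i)\ge z^*+v_i(s^*)$. Since $z_s+v_i(s)=1-v_j(s)$, this says that $v_j(s_i)\le v_j(s^*)$. Add these inequalities for the two players and use (6) with $\delta=0$:
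$$1-z_{s_1}-z_{s_2}\le v_2(s_1)+v_1(s_2)\le1-z^*.$$
Thus $z_{s_1}+z_{s_2}\ge z^*$, and the object is found at this history with probability at least $az^*$. Averaging over histories gives (2).

Since $a\le1/2$, Proposition 3 gives $\mathrm{PoA}\le C_1(a)\le5/a$. ∎

Equilibria exist in this game. By Step 1, (5) is an equality, and a player who always maximizes $z_s+v_i(s)$ holds his opponent to $V_j$. If both players do so, the computation in Step 2 shows that the object is found almost surely. Each then receives his value.

The condition $a>0$ cannot be dropped. Let the players alternate, and let the object rest in one of two equally likely states, with a third state empty. The first player to search a nonempty state wins with probability $1/2$, and so does his opponent. Both may therefore search the empty state for any finite number of periods in equilibrium.

• **Secret searches.** Suppose that the players see who is active, but not where the others search.

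**Theorem 6.** *Let searches be secret, with any number of players. Let the probabilities of being active depend on the period and on the past active players, and suppose that they never exceed $1-a$, where $a>0$. Then $\mathrm{PoA}\le40/a$ for every motion.*

**Proof.** Fix an equilibrium of $\Gamma_d$. Draw in advance the active player $A_t$ and the searched state $S_t$ for each period $d+t$. Let $W_t$ be the player who is active at the first $t'>t$ with $S_{t'}=X_{d+t'}$. If there is no such $t'$, let $W_t$ be a symbol outside $I$.

**Step 1.** For all $t$ and $s$, we have $\mathbb P(T=t)\ge\mathbb P(T\ge t,\ X_{d+t}=s,\ W_t\ne A_t)$.

**Proof of Step 1.** Let player $i$, if active in period $d+t$, search $s$ and afterwards continue as if he had searched $S_t$. Nobody observes this, so all other searches are unchanged. His payoff can change only on the event $F_i=\{T\ge t,\ A_t=i,\ W_t\ne i\}$. On this event he wins exactly when the search in period $d+t$ succeeds. The equilibrium condition therefore gives
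$$\mathbb P(F_i,\ X_{d+t}=S_t)\ge\mathbb P(F_i,\ X_{d+t}=s).$$
Now sum over $i$.

**Step 2.** With the notation (3), for all integers $m,k\ge0$,
$$g_d(m)-g_d(m+2k)\ge\frac a2\big(g_d(m)-f_{d+m}(k)-f_{d+m+k}(k)\big).\tag{7}$$

**Proof of Step 2.** Let $\tau'$ and $\tau''$ be the times taken by the plans for the dates $d+m$ and $d+m+k$. Put $t'=m+\tau'$ and $t''=m+k+\tau''$, and consider the event
$$E=\{T>m,\ \tau'\le k,\ \tau''\le k,\ A_{t'}\ne A_{t''}\}.$$
Condition on $X$ and on the first $m$ periods of play. This determines $t'$, $t''$ and the first three requirements of $E$. When these hold, we have $m<t'<t''$, so the fourth has conditional probability at least $a$. Hence
$$\mathbb P(E)\ge a\big(g_d(m)-f_{d+m}(k)-f_{d+m+k}(k)\big).$$

On $E\cap\{T>m+2k\}$ we have $W_{t'}=W_{t''}$. So $W_t\ne A_t$ for at least one $t\in\{t',t''\}$. Apply Step 1 for $t=m+1,\dots,m+2k$, with $s$ running through the first $k$ states of each plan, and sum. This gives
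$$\mathbb P(E,\ T>m+2k)\le g_d(m)-g_d(m+2k).$$
The same bound holds trivially for $\mathbb P(E,\ T\le m+2k)$. This proves (7).

**Step 3.** We have $\mathrm{PoA}\le 40/a$.

**Proof of Step 3.** Averaging (7) over uniformly random plans gives
$$g_d(m+2k)\le(1-a/2)g_d(m)+a(1-1/n)^k.$$
Iterating $k$ times, we get $g_d(2k^2)\le(1-a/2)^k+2(1-1/n)^k$. All the functions $g_d$ thus have a common integrable bound $\gamma$.

Next, take $m=\lfloor x\rfloor$ and $k=\lfloor y/2\rfloor$ in (7), bound $g_d(m)$ on the right side from below by $g_d(m+2k)$, and average over $d<N$. This yields (1) for $g=\bar g$, $f(y)=2\bar f(y/2)$ and $\alpha=a/2$. Since $\|f\|=4\|\bar f\|$, we conclude as in Proposition 3 that $\mathrm{PoA}\le4C_1(a/2)\le40/a$. ∎

With finitely many players, equilibria exist here too. The bound $\gamma$ also holds, up to the horizon, for equilibria of the finite truncations of the game. Along a pointwise convergent subsequence of these equilibria, the payoffs therefore converge to those of the limit profile. The payoff of any deviation is the supremum of its finite-horizon payoffs, so the limit is an equilibrium.

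### 3.2 Variations where the bound fails or may not be tight

• **Three players with period-dependent probabilities.** With a third player, a searcher who is indifferent between two states can decide which opponent to harm. If searches are public, this is enough to enforce an agreement not to search.

**Theorem 7.** *For every $\varepsilon>0$ there is a three-player game with public searches and a periodic Markov motion, in which the probabilities of being active depend only on the period and are within $\varepsilon$ of $1/3$, such that the following holds. For every $M$, some subgame perfect equilibrium of $\Gamma_0$ has $T>M$ with certainty. Moreover, $\mathrm{PoA}=\infty$.*

**Proof.** Fix $0<\eta\le\min\{\varepsilon/2,1/100\}$ and an integer $Q>132/\eta$. Divide time into rounds of four periods, labelled $0,1,2,3$. In period 0 of a round, each player is active with probability $1/3$. In period $k\ge1$, player $k$ is active with probability $1/3+2\eta$, and each other player with probability $1/3-\eta$. Denote these probabilities by $q_i(k)$.

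At the start of each round the object is placed anew, independently of the past. There are three states $L_1,L_2,L_3$ of weight 3, one *medium* state of weight 2, and $Q-11$ states of weight 1. The total weight is $Q$. One further state is always empty.

The object stays where it is during the round, with one exception. An object placed in $L_k$ spends periods $1,\dots,k-1$ in one of three auxiliary states of $L_k$, chosen uniformly, and is back in $L_k$ from period $k$ on. At every history, all remaining weights within the current round are integers between 0 and 3.

**Step 1.** Let $\varphi:\{1,2,3\}\to\{1,2,3\}$ have no fixed point. There is a subgame perfect equilibrium $\sigma^\varphi$ in which, at the start of every round, player $i$ has continuation payoff
$$v_i=\frac13+\frac\eta{11}\big(1-|\varphi^{-1}(i)|\big).$$

**Proof of Step 1.** All players are greedy. In period 0 of a round, player $i$ searches $L_{\varphi(i)}$. Ties in periods 1 to 3 are broken in the active player's favour, by backward induction within the round with continuation payoffs $v$.

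Suppose that $L_j$ is searched in period 0. The unique greedy choice in period $k\ge1$ is then $L_k$ if $k\ne j$, and the medium state if $k=j$. In total, weight 11 is searched in the round. In periods 1 to 3, player $i$ collects expected weight
$$3\sum_{k=1}^3q_i(k)-q_i(j)=3-q_i(j).\tag{8}$$
Adding period 0 and averaging over $j$, his expected weight per round is $11/3+\eta(1-|\varphi^{-1}(i)|)=11v_i$. So his payoff is indeed $v_i$.

Now suppose that player $i$ searches a state of remaining weight $z$, at a history where the total remaining weight is $Z$, and that everybody follows $\sigma^\varphi$ afterwards. His payoff, in units of weight, is
$$z+v_i(Z-z)+\mathbb E\sum_k\big(q_i(k)-v_i\big)z_k.$$
Here $k$ runs over the later periods of the round, and $z_k\le3$ is the largest remaining weight in period $k$. Since $|q_i(k)-v_i|\le3\eta$, the last term has absolute value at most $27\eta$.

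A non-greedy search lowers the first two terms by at least $1-v_i>54\eta$, so it does not pay. Among the greedy searches in period 0, (8) shows that every $L_j$ with $j\ne i$ is optimal. Hence no one-period deviation is profitable. Against greedy opponents the game ends at a geometric rate, so no deviation at all is profitable.

**Step 2.** The players can agree not to search for $M$ rounds.

**Proof of Step 2.** Everybody searches the empty state for $M$ rounds and then follows $\sigma^\varphi$ for a cyclic permutation $\varphi$. This gives each player $1/3$. If player $i$ is the first to deviate during these $M$ rounds, everybody switches immediately to $\sigma^{\varphi}$ for a map $\varphi$ with $|\varphi^{-1}(i)|=2$.

The deviator then wins in the current round with probability at most $12/Q$. From the next round on, his continuation payoff is $1/3-\eta/11$. Since $12/Q<\eta/11$, the deviation does not pay. So this profile is subgame perfect, and $T>4M$.

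The same construction works whenever $d$ is a multiple of 4, so $\mathrm{EQ}(d)=\infty$ for these dates. As $\mathrm{OPT}(d)\le n$ for all $d$, we get $\mathrm{PoA}=\infty$. ∎

By Theorem 6, making the searches secret in this very game restores a bound that depends neither on $\eta$ nor on the number of states.

• **Markov chains in steady state.** We return to constant probabilities $q_i$. The stationary motion in Theorem 4 is not Markov, because the object remembers its type at the hub and how long it has been at a gate. The Markov chain in that theorem is not stationary. For motions with both properties the upper bound $3+2\sqrt2$ still applies, and we have the following lower bound.

**Theorem 8.** *For every $\varepsilon>0$ there is a Markov chain with a symmetric transition matrix, started in a stationary distribution, such that every equilibrium satisfies $\mathbb E[T]\ge(4-\varepsilon)\,\mathrm{OPT}(0)$.*

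**Proof.** Fix $\delta\in(0,1/2)$ and integers $B\ge3$ and $Y>\delta^{-2}$. Put $\eta=1/(BY)$, and let $K$ be large. For each $y\in\{1,\dots,Y\}$ there are $K$ blocks of $B$ states, and each of these states has weight $y^{-2}$. Thus $n=YKB$.

In each period, with probability $\eta$ the object is relocated uniformly within its block, and otherwise it stays. The transition matrix is symmetric and the weights are stationary. Let $Z_1$ be the total weight.

**Step 1.** We have $Z_1\cdot\mathrm{OPT}(0)\le(KB)^2(\ln Y+5)$.

**Proof of Step 1.** Search every state once, block by block, in order of increasing $y$. Afterwards search uniformly at random. An object of level $y$ is found within $yKB$ periods, unless it is relocated while its block is being searched. That event has probability at most $B\eta$, and the expected time is then at most $2n$. Since $nB\eta=KB$,
$$Z_1\cdot\mathrm{OPT}(0)\le\sum_{y=1}^YKBy^{-2}\,(yKB+2KB)\le(KB)^2(\ln Y+5).$$

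**Step 2.** Fix a greedy sequence of searches. In period $t$, let $c_t$ be the largest remaining weight of a state and $Z_t$ the total remaining weight. There is a number $J$, independent of $K$, such that, with $M=(K-J)(B-2)$,
$$Z_t/M\ge2\sqrt{c_t}-c_t-1/Y\qquad\text{whenever }c_t\ge Y^{-2}.\tag{9}$$

**Proof of Step 2.** The sequence $c_t$ is nonincreasing, and $c_1=1$. Call $t\ge2$ *steep* if $c_t<(1-\eta/B)c_{t-1}$. At most $J=\lceil2(B/\eta)\ln Y\rceil$ steep periods have $c_t\ge Y^{-2}$.

Suppose that $t\ge2$ is not steep, and let $m$ be the mean remaining weight in the block searched at $t$. Then $c_t\le(1-\eta)c_{t-1}+\eta m$, so $m\ge(1-1/B)c_t$. After the search, this block retains weight $Bm-c_t\ge(B-2)c_t$. The same is true for $t=1$.

Consequently, while $c_t\ge Y^{-2}$, all but at most $J$ blocks have remaining weight at least $(B-2)\min\{y^{-2},c_t\}$, where $y$ is the level of the block. Hence
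$$Z_t/M\ge\sum_{y=1}^Y\min\{y^{-2},c_t\}\ge\int_1^Y\min\{y^{-2},c_t\}\,dy,$$
and the integral equals the right side of (9).

**Step 3.** The ratio can be made at least $4-\varepsilon$.

**Proof of Step 3.** Put $z_t=Z_t/M$ and $\kappa=4(1-\delta)^2/(1+\delta)^2$. We claim that $c_t\le z_t^2/\kappa$ whenever $1/(\delta Y)\le z_t\le\delta$.

If $c_t<Y^{-2}$, then $c_t<\delta^2z_t^2\le z_t^2/\kappa$. Otherwise (9) gives $(1+\delta)z_t\ge\sqrt{c_t}\,(2-\sqrt{c_t})$. This implies first that $\sqrt{c_t}\le2\delta$, and then that $(1+\delta)z_t\ge2(1-\delta)\sqrt{c_t}$. The claim follows.

Since $z_t-z_{t+1}=c_t/M$, the expected search time of the sequence satisfies
$$Z_1\cdot\mathbb E[T]=\sum_tZ_t\ \ge\ \kappa M^2\sum_{t:\ 1/(\delta Y)\le z_t\le\delta}\frac{z_t-z_{t+1}}{z_t}.$$
The sequence $z_t$ decreases from above 1 to 0 in steps of at most $1/M$. As $K\to\infty$, the last sum therefore tends to $\ln(\delta^2Y)$, uniformly over greedy sequences.

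By Proposition 1, every equilibrium induces a mixture of greedy sequences. With Step 1, the ratio is thus asymptotically at least
$$\kappa\Big(1-\frac2B\Big)^2\,\frac{\ln(\delta^2Y)}{\ln Y+5}.$$
Choose $\delta$ small and $B$ large, then $Y$ large, and finally $K$ large. ∎

## 4 Conclusion

When turns are assigned by a fixed lottery, competition makes searchers myopic. We have determined the worst-case cost of this. For stationary motions, and on average over starting dates for arbitrary motions that do not react to the search, it is a factor of exactly $3+2\sqrt2$ in expected time and exactly $C_p$ in the $p$-th moment.

If the lottery varies over time and no player is ever almost sure to be drawn, a bounded delay is still guaranteed with two players or with secret searches. Three players who watch each other can postpone the search for as long as they like.

We leave open the exact constant for stationary Markov chains, which lies in $[4,\,3+2\sqrt2]$, and the best dependence on $a$ in Theorems 5 and 6.

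## References

[1] N. Bansal, J. Batra, M. Farhadi and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. arXiv:2007.09172, 2020.

[2] S. S. Brown. Optimal search for a moving target in discrete time and space. *Operations Research* 28:1275–1289, 1980.

[3] B. Duvocelle, J. Flesch, H. M. Shi and D. Vermeulen. Search for a moving target in a competitive environment. arXiv:2008.09653, 2020.

[4] B. Duvocelle, J. Flesch, M. Staudigl and D. Vermeulen. A competitive search game with a moving target. *European Journal of Operational Research* 303:945–957, 2022.

[5] U. Feige, L. Lovász and P. Tetali. Approximating min sum set cover. *Algorithmica* 40:219–234, 2004.

[6] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8:73–87, 1978.

[7] P. Fraigniaud, A. Korman and Y. Rodeh. Parallel Bayesian search with no coordination. *Journal of the ACM* 66, 2019.

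[8] F. Happach, L. Hellerstein and T. Lidbetter. A general framework for approximating min sum ordering problems. arXiv:2004.05954, 2020.

[9] R. M. Karp, U. V. Vazirani and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. *Proceedings of STOC*, 1990.

[10] A. Korman and Y. Rodeh. Multi-round cooperative search games with multiple players. arXiv:1811.01270, 2018.

[11] E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. *Proceedings of STACS*, 1999.

[12] T. Nakai. A search game with one object and two searchers. *Journal of Applied Probability* 23:696–707, 1986.

[13] S. M. Pollock. A simple model of search for a moving target. *Operations Research* 18:883–903, 1970.

[14] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *Proceedings of NIPS*, 2008.

[15] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *Proceedings of FOCS*, 2002.
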